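# How Fast a Third Layer Collapses Gaussian XOR: Exact Limits and Rates under Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth is often credited with producing neural collapse, but little is known about which features a deep network reaches, or when. On Gaussian XOR with noise level $\tau$, aligned two-layer ReLU features do not collapse, while a hand-built third layer has NC1 of order $\tau^2$. We ask whether training finds such a layer. We analyze population gradient flow on all three layers, starting from an aligned first layer and a symmetric second layer of finite or infinite width. Without weight decay, at every noise level, the normalized features converge to the distance to the decision boundary times a class vector, and NC1 approaches an explicit limit at the exact rate $t^{-(4-\sqrt6)/10}$. At small noise, NC1 is first of order $(\log t)^{-(2-\sqrt2)/3}$, up to time $e^{c/\tau^2}$. Weight decay removes this slow phase and improves the limit. It gives $\mathrm{NC1}\sim\tau^2$, which is optimal among bias-free ReLU features of the signal plane at any depth.

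## 1. Introduction

In neural collapse, the last hidden features of each class concentrate around their mean late in training [11]. The recent paper [1] uses Gaussian XOR to show that this depends on depth. Two-layer features aligned with the four signal directions have NC1 close to 2, whereas an explicit three-layer map has NC1 close to $2(1-1/\pi)\tau^2$. The experiments of [1] place new layers on a pretrained first layer, and they leave a puzzle. Standard training ends about 600 times above the value of the construction, while training with normalization and weight decay ends below it. We ask whether standard training is stuck or only slow, which features it approaches, and how a trained network can beat the construction.

Existing dynamical results do not decide these questions. Min et al. [10] identify the limiting features of two-layer networks on orthogonally separable data. Jacot et al. [6] and Wu and Mondelli [14] prove collapse on the training set under a regularized square loss, for networks ending in at least two linear layers. Weight decay is known to give exponential rates, both there [6] and with unconstrained features [13]. Smorodinsky et al. [12] prove a sharp $1/\log t$ rate for the margin of a two-neuron network.

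The general theory of implicit bias [7, 9] does not apply either, because the Gaussian XOR population has zero margin. Braun and Imaizumi [3] study a zero-margin XOR problem for two-layer networks and bound the loss at a finite time. To our knowledge, matching upper and lower rates for NC1 were not known for any network with two trained ReLU layers.

Our analysis follows a competition between second-layer neurons that serve both components of a class and neurons that serve only one. That the first kind grows faster on orthogonal inputs is an idea from Boursier et al. [2]. We also use balancedness [4], reduction by symmetry as in [5], and an exponential rescaling of weight decay as in [8]. The main new work is to follow the competition as the gradient concentrates on the decision boundary, where both the winning direction and the growth rates change.

**Contributions.** First, for every noise level we find the limiting features of unregularized training and the exact rate of NC1. Second, at small noise we prove a different sharp rate on an exponentially long time interval. Third, we show that weight decay reaches an asymptotically optimal NC1 in time $O(\lambda^{-1}\log(1/\tau))$.

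## 2. Model and NC1

**Gaussian XOR.** We use the model of [1]. Let $u_1=(e_1+e_2)/\sqrt2$ and $u_2=(e_1-e_2)/\sqrt2$ in $\mathbb R^d$, and let

$$x=\bar x+\xi,\qquad \bar x\sim\mathrm{Unif}\{\pm\sqrt2u_1,\pm\sqrt2u_2\},\qquad \xi\sim\mathcal N(0,\tau^2I_d),\qquad y=\mathrm{sign}(x_1x_2).$$

Put $U=u_1^\top x$, $V=u_2^\top x$, $A=|U|$ and $B=|V|$. Then $y=\mathrm{sign}(A-B)$, and the distance to the decision boundary is

$$M(x)=\min(|x_1|,|x_2|)=|A-B|/\sqrt2.$$

**Three-layer ReLU.** Let $\varphi(t)=t_+=\max(t,0)$ and $t_-=(-t)_+$. The first layer is $W_1\in\mathbb R^{4\times d}$. The second-layer neurons $(a,w)\in\mathbb R\times\mathbb R^4$ are indexed by a space with a finite measure $\nu$. This is the counting measure at finite width and a probability measure in the mean-field limit. The features and output are

$$h(x)=\varphi\big(w^\top\varphi(W_1x)\big)\in L^2(\nu),\qquad f_\theta(x)=\int a\,h(x)\,d\nu .$$

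**Gradient-flow training.** With $\|\theta\|^2=\|W_1\|_F^2+\int(a^2+\|w\|^2)d\nu$, all layers follow the gradient flow of

$$\mathbb E\log\big(1+e^{-yf_\theta(x)}\big)+\tfrac\lambda2\|\theta\|^2 .$$

At nonsmooth points we allow any Clarke subgradient.

**NC1.** As in [1], $\mathrm{NC1}=\mathrm{Tr}\,\Sigma_W/\mathrm{Tr}\,\Sigma_B$, where

$$\mathrm{Tr}\,\Sigma_W=\mathbb E\|h-\mathbb E[h\mid y]\|^2,\qquad \mathrm{Tr}\,\Sigma_B=\mathbb E\|\mathbb E[h\mid y]-\mathbb Eh\|^2 .$$

## 3. The Limit of Standard Training

We idealize the second training stage of [1], in which new layers are placed on an aligned first layer.

**Assumption 1 (Aligned symmetric start)**

1. The rows of $W_1$ are $bu_1,-bu_1,bu_2,-bu_2$ with $b>0$. Every neuron has $|a|=\|w\|>0$, and $\int a^2d\nu\le\|W_1\|_F^2$.
2. The distribution of $(a,w)$ is invariant under $w_1\leftrightarrow w_2$, under $w_3\leftrightarrow w_4$, and under $(a,w)\mapsto(-a,w_3,w_4,w_1,w_2)$.
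3. Among neurons with $a>0$, both of the following sets have positive measure:
$$\{\min(w_1,w_2)>\max(0,-w_3,-w_4)\},\qquad \{w_2,w_3,w_4<0,\ w_1>\max(-w_3,-w_4)\}.$$

The maps in item 2 come from the symmetries $U\mapsto-U$, $V\mapsto-V$ and $U\leftrightarrow V$ of the problem. By a *flow* we mean any solution that preserves these symmetries, so that $W_1$ keeps its form while $b$ is trained. At finite width such solutions exist, because an invariant convex subdifferential contains an invariant vector. At infinite width they arise as subsequential limits. We do not need uniqueness.

**Remark 2** Items 2 and 3 hold in the mean-field limit for isotropic Gaussian $w$ and an independent random sign of $a$. At finite width they hold with probability $1-O(e^{-ck})$ if $k$ such neurons are drawn and each is replaced by its eight symmetric images. The initialization need not be small.

**Theorem 3 (Limit and exact rate)** Let $\lambda=0$ and $\tau>0$, and suppose Assumption 1 holds. For every flow there are orthogonal nonnegative vectors $\omega_{+1},\omega_{-1}$ of equal positive norm, and a constant $K>0$, such that as $t\to\infty$,

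$$t^{-2/5}h_t(x)\to M(x)\,\omega_y\quad\text{for every }x,$$

$$\mathrm{NC1}(t)=\mathrm{NC1}_\infty+(K+o(1))\,t^{-(4-\sqrt6)/10},\qquad \mathrm{NC1}_\infty=\frac{2\,\mathrm{Var}\,M}{(\mathbb EM)^2}.$$

As $\tau\to0$, $\mathrm{NC1}_\infty=2(1-1/\pi)\tau^2+O(\tau^3)$.

The proof is in Appendix B. Training learns the features $(\varphi(A-B),\varphi(B-A))$. They differ from the features $(A,B)$ constructed in [1], but have the same NC1 to leading order.

The exponent has a geometric source. Late in training, a neuron grows according to the slope it contributes across the decision boundary. In a suitable clock, the direction $(1,1,-1,-1)$ grows at rate 4, and the one-sided direction $(2,0,-1,-1)$ grows at rate $\sqrt6$. Since $\|\theta\|\asymp t^{1/5}$, the one-sided share of the squared norm decays like $t^{-(2/5)(1-\sqrt6/4)}$.

## 4. Small Noise and Weight Decay

At small noise, it takes a very long time for the boundary to dominate the gradient.

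**Theorem 4 (Slow phase)** Let $\lambda=0$ and suppose Assumption 1 holds. There are $c,C,t_0,\tau_0>0$, depending only on the initialization, such that every flow with $\tau\le\tau_0$ satisfies

$$c\,(\log t)^{-(2-\sqrt2)/3}\le\mathrm{NC1}(t)\le C\,(\log t)^{-(2-\sqrt2)/3}\qquad\text{for }t_0\le t\le e^{c/\tau^2}.$$

In this phase the gradient comes from the four cluster centers. The competing rates are $2\sqrt2$ and 2, and $\|\theta\|\asymp(\log t)^{1/3}$. At the end of the interval NC1 is still of order $\tau^{0.39\ldots}$, far above its limit.

**Theorem 5 (Weight decay)** Suppose Assumption 1 holds. There is $\lambda_0>0$, depending only on the initialization, such that for each $\lambda\in(0,\lambda_0]$, uniformly over flows,

$$\lim_{\tau\to0}\ \sup_{t\ge6\lambda^{-1}\log(1/\tau)}\left|\frac{\mathrm{NC1}(t)}{\tau^2}-1\right|=0 .$$

Weight decay therefore improves on both the construction and the unregularized limit by the factor $2(1-1/\pi)\approx1.36$. Its neurons compute approximately $\varphi(A-\kappa B)$ with $\tau\ll\kappa\ll1$. This inhibition silences a neuron on the other class while adding negligible noise on its own class. Theorems 4 and 5 are proved in Appendix C.

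A Cramér–Rao argument, given in Appendix D, shows that further layers cannot improve the constant.

**Proposition 6 (Optimality)** Every nonnegative feature map that depends only on $(x_1,x_2)$ and is positively homogeneous of degree one satisfies $\mathrm{NC1}\ge\tau^2/(1+2\tau^2)$.

## 5. Comparison with Experiments

The three-layer runs in [1] have $\tau^2=2\times10^{-4}$, so the construction gives about $2.7\times10^{-4}$. Standard training ends at $0.17$, which is consistent with the slow phase of Theorem 4. Training with normalization and weight decay ends at $2.2\times10^{-4}=1.10\,\tau^2$, close to the value in Theorem 5.

This comparison is only qualitative, since we do not model finite samples or feature normalization. We also do not prove stability under perturbations that break the symmetry, and we do not describe the crossover between Theorems 4 and 3.

## Appendix A. Reduced Dynamics

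Throughout, $a,w,b$ denote the parameters multiplied by $e^{\lambda t}$. This leaves NC1 unchanged. Since $\nabla_\theta f$ is 2-homogeneous, it replaces the decay term by a factor $e^{-\lambda t}$ in the gradient. Constants $c,C>0$ may depend on the initialization but not on the neuron. Differential relations hold almost everywhere.

By symmetry it suffices to follow the neurons with $a>0$. Write $\langle\cdot\rangle$ for the integral over them, and set

$$w=(z_1,z_2,-v_1,-v_2),\qquad r^2=\langle a^2\rangle .$$

Let $N(w)$ and $D(w)$ be the within-class and between-class variances of the scalar feature $\varphi\big(w^\top(U_+,U_-,V_+,V_-)\big)$. Then

$$\mathrm{NC1}=\langle N(w)\rangle/\langle D(w)\rangle. \tag{1}$$

For $s\in[0,1]$ define

$$\gamma(z,v;s)=\varphi(z-vs)-\varphi(zs-v),\qquad F(s)=\frac b4\Big\langle a\sum_{i,j=1}^2\gamma(z_i,v_j;s)\Big\rangle .$$

Averaging over the symmetries shows that the output on $\{B<A\}$ is $e^{-3\lambda t}AF(B/A)$, and that it is antisymmetric in $(A,B)$. With $p$ the density of $(A,B)$, put

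$$\frac{d\mu}{ds}=\frac{e^{-\lambda t}}4\int_0^\infty\frac{A^2p(A,As)\,dA}{1+\exp(e^{-3\lambda t}AF(s))},\qquad g(z,v)=\int_0^1\gamma\,d\mu,\qquad m=\int_0^1(1-s)\,d\mu .$$

The signs of $U,V$ are uniform and independent of $(A,B)$. Averaging over them and folding $\{A<B\}$ onto $\{B<A\}$ gives

$$\dot a=b\sum_{i,j}g(z_i,v_j),\qquad \dot z_i=ab\sum_j\partial_zg(z_i,v_j),\qquad \dot v_j=ab\sum_i\partial_vg(z_i,v_j).$$

By homogeneity, $a^2-\|w\|^2=0$ and $b^2-r^2/2\ge0$ are conserved.

We use a common clock $d\sigma=bm\,dt$ with $\sigma(0)=0$, and a clock $d\ell=a\,d\sigma$ for each neuron. A prime denotes $d/d\ell$, so $a'=d\log a/d\sigma$. With $P=\partial_zg/m$, $Q=\partial_vg/m$, and subscripts $ij$ for evaluation at $(z_i,v_j)$,

$$z_i'=P_{i1}+P_{i2},\qquad v_j'=Q_{1j}+Q_{2j},\qquad a'=\frac1{am}\sum_{i,j}g(z_i,v_j).$$

For $z>0$, differentiation gives

$$(P,Q)=\begin{cases}\Big(1+\frac1m\int_0^{v/z}s\,d\mu,\ \ 1-\frac1m\mu[0,v/z]\Big),&v\le z,\\[4pt] \Big(\frac1m\mu[0,z/v],\ \ -\frac1m\int_0^{z/v}s\,d\mu\Big),&v\ge z,\end{cases} \tag{2}$$

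where $[0,v/z]$ is empty if $v<0$. The other cases follow from $g(z,v)=-g(-v,-z)$ and from $g=0$ on $\{z\le0\le v\}$.

The function $g$ is $C^1$ except at the origin. The subgradient chosen there enters only the equations of coordinates that equal zero, and these have zero derivative almost everywhere on their zero sets.

We sort the coordinates so that $z_1\ge z_2$ and $v_1\le v_2$, which preserves the equations, and put $Z=(z_1)_+$. A neuron is *merged* if $z_2>\max(0,v_2)$. It is *one-sided* if $z_1>v_2$ and $v_1\ge0>z_2$. Both kinds have positive measure initially.

**Lemma 7 (Monotonicity)** Let $a_0$ be the value of $a$ at any fixed starting time. From that time on:

1. Positive $z_i$ and negative $v_j$ are nondecreasing. If $z_i>0$ and $z_i\ge v_2$, then $z_i'\ge2$.
2. All four coordinates $z_i,v_j$ lie in $[-a_0,\max(a_0,Z)]$. Hence $a\le2\max(a_0,Z)$.
3. $|a'|\le4$.
4. A merged neuron stays merged. Its gaps $z_i-v_j$ are nondecreasing, while $z_1-z_2$ and $v_2-v_1$ are nonincreasing. A one-sided neuron stays one-sided.

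**Proof** Item 1 follows from (2) and $Q(z,v)=P(-v,-z)$.

For item 2, differentiate half the sum of squares of the negative coordinates. The pair $(i,j)$ contributes $g/m\le0$ if both entries are negative, $v_j<0$ if only $v_j$ is, and zero otherwise. This gives the lower bound. The upper bound holds because $v_2'\le0$ when $v_2>Z$, and $Z$ is nondecreasing.

Item 3 follows from $|\gamma|\le|z+v|(1-s)$.

For a merged neuron, (2) gives $z_i'\ge2\ge v_j'$. On $\{z>0,\ v\le z\}$, $P$ is nonincreasing in $z$ and $Q$ is nonincreasing in $v$, which controls the two differences. For a one-sided neuron, $v_1$ cannot become negative, $z_2'=0$, and $(z_1-v_2)'\ge1$. ■

The initially merged neurons keep $r$ bounded below, so $b\asymp r$. The definition of $\gamma$ and item 2 give

$$\gamma(z_i,v_j;s)\ge-2a_0(1-s),\qquad \gamma(z_1,v_1;s)\ge Z(1-s)-2a_0 .$$

For a merged neuron we also have $\gamma(z_1,v_1;s)\ge(Z-a_0)(1-s)$. Since $Z\ge a/2-a_0$ and $\langle aa_0\rangle\le Cr$, we obtain

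$$cr^3(1-s)-Cr^2\le F(s)\le Cr^3(1-s), \tag{3}$$

$$F(s)\ge\big(cr\langle a^2\mathbf 1_{\rm merged}\rangle-Cr^2\big)(1-s). \tag{4}$$

These constants do not depend on $\tau$ or $\lambda$.

## Appendix B. Proof of Theorem 3

Here $\lambda=0$, and constants may depend on $\tau$. We show that $\mu$ concentrates at the boundary $s=1$, follow each neuron before and after it merges, and then sum over neurons.

**Lemma 8 (Boundary concentration)** We have $\sigma\to\infty$ and $r\asymp e^{4\sigma}$. For large $\sigma$, $F(s)\asymp r^3(1-s)$, and for all $\eta>0$,

$$\frac{\mu[0,1-\eta]}m\le\frac C{r^3\eta^2},\qquad \frac1m\int_0^{1-\eta}(1-s)\,d\mu\le\frac C{r^3\eta}. \tag{5}$$

**Proof** The density $p$ is positive, continuous and bounded. Restricting to $A\in[1,2]$ and $1-s\le cr^{-3}$, (3) gives $m\ge cr^{-6}$. If $\sigma$ were bounded, then $r$ would be bounded by Lemma 7(3), so $\dot\sigma\ge c$, a contradiction. Merged neurons satisfy $dZ/d\sigma\ge2Z$, so $r\ge ce^{2\sigma}$.

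Wherever $F(s)>0$ we have $d\mu/ds\le CF(s)^{-3}$. With (3), this proves (5) for $\eta\ge C_1/r$.

Choose a positive-measure set $E$ of neurons with $a\le C$ and $z_2-\max(0,v_2)\ge c$ initially. On $E$ we always have $1-v_j/z_i\ge c/a$. Negative $v_j$ satisfy $v_j'=2$, so all coordinates are nonnegative after a common value of $\sigma$. From then on $S=(z_1+z_2+v_1+v_2)/2$ lies in $[a/2,a]$, and (2) gives

$$\frac{d\log S}{d\sigma}\ge S'=4-\frac1{2m}\sum_{i,j}\int_0^{v_j/z_i}(1-s)\,d\mu\ge4-\frac{Ca}{r^3}, \tag{6}$$

provided (5) holds at $\eta=c/a$.

This proviso is met whenever $S/r$ is below a small constant. In that case $d\log(S/r)/d\sigma\ge-Cr^{-2}$, which is integrable. Hence $S\ge cr$ on $E$. Now (4) gives $F\ge cr^3(1-s)$ for large $\sigma$, and (5) follows for all $\eta$.

The error in (6) is at most $Ce^{4\sigma}e^{-6\sigma}$, so $r\ge ce^{4\sigma}$. Lemma 7(3) gives the reverse bound. ■

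Fix $\sigma_0\ge1$ beyond which (5) holds and $\mu[0,0.9]\le m/4$. Since $m\le\mu[0,1]/10+m/4$, we also have $\mu[0,1]\ge7m$. For the rest of this appendix let $a_0=a(\sigma_0)$. Let $\sigma_*\in[\sigma_0,\infty]$ be the infimum of the times after $\sigma_0$ at which the neuron is merged.

**Lemma 9 (Before merging)** For $\sigma_0\le\sigma\le\sigma_*$ we have $a\le Ca_0e^{\sqrt6\sigma}$. If $\sigma_*=\infty$, then

$$e^{-\sqrt6\sigma}w\to\beta\,(2,0,-1,-1)$$

for some $\beta\ge0$. For one-sided neurons, $\beta>0$.

**Proof** We divide the time before merging into three consecutive stages, some of which may be empty.

*Stage 0.* While $Z\le a_0$ we have $a\le2a_0$. Once $Z>a_0$, we have $z_1\ge v_2$ and $z_1'\ge2$, and each negative $v_j$ has $v_j'\ge1$. After an $\ell$-time $a_0$, both $v_j$ are nonnegative. Being unmerged then means $z_2\le v_2$, so

$$v_2'\le1,\qquad (z_1-v_2)'\ge1 .$$

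End the stage after a further $\ell$-time $a_0$. Then $a\le10a_0$, and $z_1-v_2\ge a/10$ holds until merging. By (2) and (5), from now on

$$P_{1j},\,Q_{1j}=1+O(r^{-3}),\qquad \tfrac34\le Q_{1j}\le1. \tag{7}$$

*Stage 1, which lasts as long as $z_2\le v_1$.* Set $\epsilon=\sum_j(P_{2j}+Q_{2j})$ if $z_2>0$, and $\epsilon=0$ otherwise. For $z_2>0$, (2) and (5) with $\eta=r^{-2}$ give

$$0\le P_{2j}+Q_{2j}=\frac1m\int_0^{z_2/v_j}(1-s)\,d\mu\le r^{-2}P_{2j}+\frac Cr .$$

We have $a\ge a_0$, and $(z_2)_+$ is nondecreasing and at most $a_0e^{4\sigma}$. Therefore

$$\int\epsilon\,d\sigma\le C+\frac C{a_0}\int e^{-8\sigma}\,d(z_2)_+\le C .$$

For $z_2>0$, Euler's identity and $Q_{2j}\le0$ give $g(z_2,v_j)/m\le z_2(P_{2j}+Q_{2j})$. For $z_2\le0$, $g(z_2,v_j)=0$. Thus

$$\frac{d\log a}{d\sigma}\le\frac{2z_1+v_1+v_2}a+\epsilon\le\sqrt6+\epsilon, \tag{8}$$

which proves the bound during this stage.

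*Stage 2, which starts once $z_2>v_1$.* This inequality persists, because near equality $z_2'\ge P_{21}>2\ge v_1'$. By (2) and (7),

$$(2z_2+v_1-3v_2)'\ge2P_{21}+Q_{21}+Q_{11}-3=\frac1m\int_0^{v_1/z_2}(2s-1)\,d\mu+Q_{11}\ge\frac12 .$$

The differentiated quantity is nonpositive before merging. It starts at or above $-3a_1$, where $a_1$ is the value of $a$ on entry. So the neuron merges within an $\ell$-time $6a_1$, with $a\le25a_1$. This completes the bound.

Now let $\sigma_*=\infty$. A neuron that stays in Stage 0 has $\beta=0$. Otherwise it stays in Stage 1. By (8), $ae^{-\sqrt6\sigma}$ is nonincreasing up to a convergent factor, so it has a limit $\sqrt6\beta$.

If $\beta>0$, then $\ell\sim\beta e^{\sqrt6\sigma}$ and $\int\epsilon\,d\ell=o(\ell)$. Moreover,

$$z_1'\to2,\qquad v_2'\le1,\qquad ((z_2)_++v_1+v_2)'\le2+\epsilon .$$

Every limit point of $(z_2,v_1,v_2)/\ell$ is therefore a nondecreasing triple in $[0,1]^3$ with sum at most 2 and sum of squares $6-4=2$. It must be $(0,1,1)$.

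Finally, a one-sided neuron reaches Stage 1 and stays there, with $Q_{2j}=0$. By (7), $T=(2z_1+v_1+v_2)/\sqrt6\le a$ satisfies $d\log T/d\sigma\ge\sqrt6-Cr^{-3}$. Hence $\beta>0$. ■

**Lemma 10 (After merging)** Let $w_\infty=\frac12(1,1,-1,-1)$ and $a_*=a(\sigma_*)$. For $\sigma\ge\sigma_*$,

$$\|w-aw_\infty\|\le C(a_*+a_0\sigma).$$

**Proof** Let $\Delta=z_1+z_2-v_1-v_2$, so that $\Delta(\sigma_*)\le2a_*$. By Lemma 7(4), every gap $z_i-v_j$ is at least $\Delta/2-a_*$. Whenever $\Delta\ge2a_*+2a_0$, it follows that $1-v_j/z_i\ge a_0/a\ge c/r$. Then (2) and (5) give

$$\Delta'=\sum_{i,j}(P_{ij}-Q_{ij})\le C/r,$$

so $d\Delta/d\sigma\le Ca_0$. Thus $\Delta\le C(a_*+a_0\sigma)$. All four coordinates are within $\Delta$ of $z_1>0$, which proves the claim. ■

**Proof of Theorem 3.**

*The limit.* By Lemma 7(3), $ae^{-4\sigma}$ decreases to some $\alpha\ge0$, and $\langle\alpha^2\rangle>0$ by Lemma 8. Lemmas 9 and 10 give $e^{-4\sigma}w\to\alpha w_\infty$ for each neuron, and in $L^2$ by dominated convergence.

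The feature of $w_\infty$ is $\varphi(A-B)/2=M\mathbf 1_{y=1}/\sqrt2$. Since $b/r\to1/\sqrt2$, the vector $e^{-8\sigma}h(x)$ converges to $M(x)$ times a fixed nonnegative vector supported on the neurons of sign $y$. By (1), NC1 tends to $N(w_\infty)/D(w_\infty)=\mathrm{NC1}_\infty$.

The variable $M$ has the law of $\min(|1+\tau G_1|,|1+\tau G_2|)$ for independent standard Gaussians $G_1,G_2$. The small-noise expansion follows from $\mathrm{Var}\min(G_1,G_2)=1-1/\pi$.

*The correction.* Let $H=N-\mathrm{NC1}_\infty D$. It is 2-homogeneous, locally Lipschitz, and zero at $w_\infty$. Hence $|H(w)|\le Ca\|w-aw_\infty\|$. After merging, Lemma 10 gives

$$|H(w)|\le C\big(a_*^2e^{4(\sigma-\sigma_*)}+a_0^2\sigma e^{4\sigma}\big).$$

Since $4<2\sqrt6$, this is $o(e^{2\sqrt6\sigma})$ for each neuron that merges. By Lemma 9, the bound $|H(w)|\le Ca_0^2e^{2\sqrt6\sigma}$ holds both before and after merging. Dominated convergence yields

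$$e^{-2\sqrt6\sigma}\langle H(w)\rangle\to\langle\beta^2\mathbf 1_{\sigma_*=\infty}\rangle\,H(2,0,-1,-1). \tag{9}$$

*Its sign.* The first factor in (9) is positive by Lemma 9. The feature of $(2,0,-1,-1)$ vanishes on $\{U<0\}$, which is half of each class. By Cauchy–Schwarz, its variance in each class is at least its squared class mean, strictly so for $y=1$. Hence $N>2D$ at this vector, and it remains to show $\mathrm{NC1}_\infty\le2$.

The log-density of $|x_1|$ has derivative $(\tanh(u/\tau^2)-u)/\tau^2$, which is concave on $[0,\infty)$ and vanishes at zero. The density therefore increases up to its mode and is log-concave afterwards. Its hazard rate is thus nondecreasing, and so is that of $M$. Consequently

$$\mathbb P(M>u+u')\le\mathbb P(M>u)\,\mathbb P(M>u').$$

Integrating over $u,u'\ge0$ gives $\mathbb EM^2\le2(\mathbb EM)^2$, as required. So the limit in (9) is positive, and by (1),

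$$\mathrm{NC1}-\mathrm{NC1}_\infty\sim K_1e^{-(8-2\sqrt6)\sigma},\qquad K_1>0. \tag{10}$$

*The clock.* Fix $u>0$ and let $s=1-u/r^3$. A neuron that merges has nondecreasing positive gaps and $z_i=O(r)$. Hence eventually $s>v_j/z_i$, and $\gamma=(z_i+v_j)(1-s)$. The other neurons have $a=o(r)$. Dominated convergence gives $F(1-u/r^3)\to u/\sqrt2$.

Since $p\le Ce^{-cA^2}$ and $F(1-u/r^3)\ge cu$, a second application gives

$$r^6m\to\frac14\int_0^\infty\!\!\int_0^\infty\frac{uA^2p(A,A)}{1+e^{Au/\sqrt2}}\,du\,dA\in(0,\infty).$$

Thus $e^{20\sigma}\dot\sigma=e^{20\sigma}bm$ has a positive limit, and so does $e^{20\sigma}/t$. Substituting into (10) and into the feature limit proves the theorem. ■

## Appendix C. Proofs of Theorems 4 and 5

Constants are now independent of $\tau$, and $a_0=a(0)$. Put

$$\delta=\frac1m\int_0^1s\,d\mu,\qquad \Lambda=C_0(e^{-\lambda t}r)^3,\qquad \chi=\tau+\tau^2\Lambda,$$

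where $C_0$ is chosen so that the output is $\Lambda$-Lipschitz in $(A,B)$. Let $f_*=\sqrt2e^{-3\lambda t}F(0)$ be the output at the center $o=(\sqrt2,0)$.

**Lemma 11 (Concentration at the centers)** If $\chi$ is below an absolute constant, then $\delta\le C\chi$ and

$$\big|\log(e^{\lambda t}m)+\log(1+e^{f_*})\big|\le C(1+\chi\Lambda).$$

**Proof** Let $n$ be the density of $\mathcal N(o,\tau^2I_2)$. On the wedge $\{0<B<A\}$ we have $n\le p\le4n$, because $o$ is the nearest center. The weight $\rho=(1+e^f)^{-1}$ has a $\Lambda$-Lipschitz logarithm.

Let $\zeta=(A,B)-o$, and let $\mathbb E_*$ be expectation under the law proportional to $\rho n$ on the wedge. The closed wedge is convex and contains $o$, so $\zeta\rho n$ has nonnegative outward flux. The divergence theorem gives

$$\mathbb E_*\|\zeta\|^2\le2\tau^2+\tau^2\Lambda\,\mathbb E_*\|\zeta\|,$$

and hence $\mathbb E_*\|\zeta\|\le2\chi$.

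Now $4e^{\lambda t}m=\int(A-B)\rho p$ and $4e^{\lambda t}\int s\,d\mu=\int B\rho p$, with integrals over the wedge. Therefore $e^{\lambda t}m\asymp\int\rho n$ and $\delta\le C\chi$. Restricting to $\|\zeta\|\le\tau$ gives $\int\rho n\ge c\rho(o)e^{-\tau\Lambda}$. Markov's inequality gives $\int\rho n\le2\rho(o)e^{4\chi\Lambda}$. ■

**Lemma 12 (Growth near the centers)** Let $\bar\delta(\sigma)=\sup_{[0,\sigma]}\delta$ and $I(\sigma)=\int_0^\sigma\bar\delta^{1/2}$. As long as $\bar\delta\le1$,

$$v_2\le a_0+\bar\delta^{1/2}Z,\qquad ce^{2\sqrt2\sigma}\le r\le Ce^{2\sqrt2\sigma+CI},\qquad z_1-z_2\le Ca_0e^{2\sigma+CI}.$$

Initially one-sided neurons satisfy $z_1\ge z_1(0)e^{2\sigma}$.

**Proof** For $z,v>0$, (2) and Markov's inequality give $Q\le\delta z/v$. While $Z\le a_0$ we have $v_2\le a_0$. Afterwards $Z'\ge2$, so

$$((v_2)_+^2)'\le4\delta Z\le\delta\,(Z^2)'.$$

This proves the first bound.

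Merged neurons satisfy $d(z_1+z_2)/d\sigma\ge4a\ge2\sqrt2(z_1+z_2)$, and one-sided neurons satisfy $dz_1/d\sigma\ge2z_1$. These give the lower bounds.

Since $\gamma\le z_+$ and $\mu[0,1]=(1+\delta)m$,

$$da/d\sigma\le2(1+\delta)\big(Z+(z_2)_+\big).$$

The right side is at most $2\sqrt2(1+\delta)a$, which bounds $r$. Before merging, $(z_2)_+\le(v_2)_+$, so it is also at most $(2+C\bar\delta^{1/2})a+4a_0$. Grönwall's inequality gives $a\le Ca_0e^{2\sigma+CI}$ until merging. After merging, $z_1-z_2$ is nonincreasing. ■

**Proof of Theorem 4.** Fix a small $\varepsilon>0$ and define $\sigma_\tau$ by $\tau^2e^{6\sqrt2\sigma_\tau}=\varepsilon$. While $\sigma\le\sigma_\tau$ and $I,\bar\delta\le1$, Lemmas 11 and 12 give

$$r\asymp e^{2\sqrt2\sigma},\qquad \bar\delta\le C(\tau+\tau^2e^{6\sqrt2\sigma}),\qquad I\le C(\sigma_\tau\sqrt\tau+\sqrt\varepsilon).$$

For small $\varepsilon$ and $\tau$ the last two bounds are below 1. By continuity, all three hold on $[0,\sigma_\tau]$.

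On this interval $\chi\Lambda\le C(\tau+\varepsilon)r^3$. Thus (3) and Lemma 11 give

$$cr^3-C\le\log(dt/d\sigma)\le Cr^3 .$$

After integration, $\log t\asymp e^{6\sqrt2\sigma}$ for $\sigma_1\le\sigma\le\sigma_\tau$, where $\sigma_1$ is a large constant. This range covers a time interval $[t_0,e^{c/\tau^2}]$.

At zero noise, the two variances in (1) are

$$N_0=\tfrac14\big[((z_1)_+-(z_2)_+)^2+((v_1)_--(v_2)_-)^2\big],$$

$$D_0=\tfrac18\big((z_1)_++(z_2)_+-(v_1)_--(v_2)_-\big)^2 .$$

Noise changes a feature by $O(\tau a)$ in $L^2$ and changes the label with exponentially small probability. It therefore changes $\sqrt N$ and $\sqrt D$ by $O(\tau a)$.

Lemmas 7 and 12 give $\langle N_0\rangle\asymp e^{4\sigma}$ and $\langle D_0\rangle\asymp r^2$ for $\sigma\ge\sigma_1$. Also $\tau r\le C\sqrt\varepsilon$, so the noise terms can be absorbed. Hence

$$\mathrm{NC1}\asymp e^{(4-4\sqrt2)\sigma}\asymp(\log t)^{-(2-\sqrt2)/3}.\qquad■$$

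**Proof of Theorem 5.** The objective is nonincreasing, so $\Lambda\le C_\lambda$. For $\tau$ small in terms of $\lambda$, Lemma 11 gives $\delta\le C\tau$ at all times.

*The flow stays away from the origin.* By (3) and Lemma 12, there is a constant $\sigma_1$ at which $\sqrt2F(0)\ge3e^3$. While $\sigma\le\sigma_1$ and $\lambda t\le1$, Lemma 11 gives $\dot\sigma\ge c$. So $\sigma_1$ is reached by a constant time $T$, provided $\lambda_0\le1/T$.

At that time $f_*\ge3$, and the objective is at most $\log(1+e^{-3})+C(\tau+\lambda)<\frac12\log2$. Its value at the origin is $\log2$. The unscaled parameters thus stay bounded away from zero, which means $r\ge ce^{\lambda t}$.

For $t\ge6\lambda^{-1}\log(1/\tau)$ we get $r\ge c\tau^{-6}$. Since $1/\sqrt2<3/4$, Lemma 12 gives

$$z_1-z_2\le Ca_0r^{3/4},\qquad v_2\le a_0+C\sqrt\tau\,Z. \tag{11}$$

*The inhibition exceeds the noise.* Fix $k\ge1$. We claim that $v_1\ge k\tau Z-2a_0$ at all times if $\tau$ is small. This is clear while $Z\le a_0$.

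The box $|A-\sqrt2|\le\tau$, $2k\tau\le B\le(2k+1)\tau$ has probability at least $c_k$, and $\rho\ge c_\lambda$ on it. Hence $\mu(k\tau,1]\ge c_{k,\lambda}m$. Whenever $Z>a_0$ and $v_1<k\tau Z$, (2) gives $Q_{11}\ge c_{k,\lambda}-\delta$. Also $Q\ge-\delta$ everywhere and $Z'\le2(1+\delta)$. So $(v_1-k\tau Z)'>0$ at such times, which proves the claim.

*Evaluation of NC1.* By the claim and (11), each $w$ is within $Ca_0r^{3/4}$ of a vector

$$w^\circ=Z(1,1,-\kappa_1,-\kappa_2),\qquad k\tau\le\kappa_j\le C\sqrt\tau .$$

Replacing $w$ by $w^\circ$ changes $\langle N\rangle^{1/2}$ and $\langle D\rangle^{1/2}$ by $O(r^{3/4})=O(\tau^{3/2}r)$. Moreover $\langle Z^2\rangle\asymp r^2$.

The feature of $w^\circ$ is $Z\varphi(A-\kappa_jB)$, where the sign of $V$ determines $j$. On the positive class it equals $ZA$ up to $O(Z\tau^{3/2})$ in $L^2$. On the negative class, outside an exponentially rare event, it is at most $Z\tau(|G|-k)_+$ with $G$ standard Gaussian. Uniformly over neurons with $Z>0$,

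$$D(w^\circ)=\big(\tfrac12+o(1)\big)Z^2,\qquad 1-o(1)\le\frac{2N(w^\circ)}{Z^2\tau^2}\le1+\mathbb E(|G|-k)_+^2+o(1).$$

Apply (1), let $\tau\to0$, and then let $k\to\infty$. ■

## Appendix D. Proof of Proposition 6

Work in the signal plane and put $Y=x^\top\xi/\tau^2-2$, so that $\mathbb EY^2=4+2/\tau^2$. Reflecting the second coordinate of $\bar x$ and $\xi$ preserves $Y$ and flips $y$. The second moment of $Y$ is therefore the same in each class.

If $q$ is positively homogeneous of degree $j$, then $\mathbb Eq(\alpha x)=\alpha^j\mathbb Eq(x)$ for $\alpha>0$. Changing variables and differentiating the Gaussian density at $\alpha=1$ gives $\mathbb E[qY]=j\,\mathbb Eq$.

Let $h$ be one feature coordinate, with class means $m_\pm\ge0$. Apply the identity to $h\mathbf 1_{y=\pm1}$ and to $\mathbf 1_{y=\pm1}$, which have degrees 1 and 0. We get $\mathbb E[(h-m_\pm)Y\mid y=\pm1]=m_\pm$, so by Cauchy–Schwarz,

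$$\mathrm{Var}(h\mid y=\pm1)\ge\frac{m_\pm^2}{4+2/\tau^2}.$$

The within-class variance is the average of these two variances. The between-class variance is $(m_+-m_-)^2/4\le(m_+^2+m_-^2)/4$. Summing over coordinates gives

$$\mathrm{NC1}\ge\frac2{4+2/\tau^2}=\frac{\tau^2}{1+2\tau^2}.\qquad■$$
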